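# The Exact Reliability of Sparse Random Linear Network Coding, as a Function of Sparsity, Is #P₁-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Random Linear Network Coding (RLNC) lowers the cost of decoding a broadcast stream, but its reliability is known only through bounds, approximations and exponentially long sums. The missing quantity is the probability that a $K\times n$ matrix over $\mathbb F_q$ has rank $K$ when its entries are independent, zero with probability $p$, and otherwise uniform over the non-zero elements. We prove that, over every fixed finite field, computing this probability exactly from $K$, $n$ and $p$ is complete for Valiant's class $\#\mathrm P_1$ under polynomial-time Turing reductions. This holds for every fixed overhead $n-K$, even if the input $p$ is confined to a fixed interval. It also holds for the delivery probability over an erasure channel. Hence, unless $\mathrm E=\mathrm{NE}$, no formula, recursion or Markov chain model that can be evaluated in polynomial time is exact. In combinatorial terms, counting invertible matrices of a given size and Hamming weight is $\#\mathrm P_1$-complete. We also prove, with no complexity assumption, that for infinitely many sizes some of these counts are not quasi-polynomials in $q$.

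## I. Introduction

Broadcast services with strict reliability targets need codes whose performance can be predicted. Under Random Linear Network Coding (RLNC), a transmitter sends random linear combinations of $K$ source packets, and a user decodes once the received combinations have rank $K$. Sparse RLNC makes decoding cheaper by setting each coefficient to zero with probability $p$. To choose $p$, a service provider needs the *user delivery probability* as a function of the sparsity. For uniform coefficients, a short product formula gives the answer. Brown, Johnson and Tassi [1] pointed out that no counterpart was known for sparse coefficients, and proposed an approximation based on the Stein–Chen method.

Several other models have been put forward. Tassi *et al.* [2] and Khan and Chatzigeorgiou [3] derived bounds from the work of Blömer, Karp and Welzl [4]. Garrido *et al.* [5] fitted an absorbing Markov chain to a related fixed-weight scheme. Asymptotic results on the rank include [6], [7]. After [1], Chen, Lu and Dong gave a closed-form approximation [8] and then an exact expression [9]. The latter sums over all full-rank matrices, so it has exponentially many terms. The underlying enumeration of matrices by rank and weight was studied by Migler, Morrison and Ogle [10].

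This leaves open whether there is an exact expression that can be evaluated in polynomial time, which is a standard meaning of "formula" in enumeration [11], [12]. For a *given* generator matrix, the delivery probability is an evaluation of the Tutte polynomial and is hard to compute [13]. That result does not apply to RLNC, where the probability is averaged over all generator matrices. The input consists of a few numbers, with no graph or code in which to embed a hard instance.

Valiant [14] introduced the class $\#\mathrm P_1$ for counting problems of this kind. The complete problems that we know of [14], [15], like the related construction in [16], have a simulation of a machine built into their definition. The RLNC problem has nothing of the sort built in, and we show that it is complete nonetheless. The contributions are as follows.

- For every fixed field and every fixed overhead $n-K\ge0$, computing the full-rank probability exactly is $\#\mathrm P_1$-complete (Theorem 1). The sparsity $p$ is part of the input, but it may be confined to any fixed interval.
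- The same holds for the user delivery probability, for every fixed rational erasure probability below one, with the relative overhead confined to any fixed interval (Theorem 2). Thus no polynomial-time model is exact unless $\mathrm E=\mathrm{NE}$.
- With no complexity assumption, and for infinitely many $K$, the weight enumerator of full-rank matrices is not polynomial in $q$, even on residue classes (Theorem 3).

The main new tool is a congruence. Modulo a prime $\ell$, the weight enumerator of large full-rank matrices determines the enumerator of smaller matrices in which each of many blocks has its own prescribed weight. The block weights are read from the base-$\ell$ digits of the total weight. Discarding non-fixed points of an $\ell$-group is a classical device, used for counting complexity in [17], for instance. The later steps adapt von Staudt's constructions over matrix rings (see [18]) and the Cook–Levin tableau (see [19]). Theorem 3 is in the spirit of Belkale and Brosnan [20], who treated families of varieties indexed by graphs.

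Section II gives the system model and the model of computation. Section III develops the reduction and states the main result. Section IV derives its consequences, and Section V concludes. The proofs are in the Appendix.

## II. System Model

A transmitter broadcasts $N$ linear combinations of $K$ source packets over $\mathbb F_q$. The coding coefficients are independent, with law

$$
\mathbb P(g=v)=\begin{cases}p,&v=0,\\[2pt] \dfrac{1-p}{q-1},&v\neq0,\end{cases}\tag{1}
$$

where $0<p<1$. Each packet is erased independently with probability $\epsilon$. Let $\mathrm R_{K,n}(p)$ be the probability that a $K\times n$ matrix with entries drawn from (1) has rank $K$. The user delivery probability is

$$
\mathrm R(\epsilon)=\sum_{n=K}^N\binom Nn(1-\epsilon)^n\epsilon^{N-n}\,\mathrm R_{K,n}(p).\tag{2}
$$

The *weight* $\operatorname{wt}(\cdot)$ of a vector or matrix is its number of non-zero entries. Define

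$$
B_{K,n}(x)=\sum_{\mathcal A}x^{\sum_{v\in\mathcal A}\operatorname{wt}(v)},
$$

where $\mathcal A$ ranges over the unordered sets of $K$ linearly independent vectors in $\mathbb F_q^n$. Then $K!\,B_{K,n}$ enumerates the matrices of rank $K$ by weight, and

$$
\mathrm R_{K,n}(p)=K!\,p^{Kn}B_{K,n}(x),\qquad x=\frac{1-p}{(q-1)p}.\tag{3}
$$

In all computational statements $q$ is fixed. Integer inputs, including the numerator and denominator of $p$, are written in unary. An algorithm may therefore take time polynomial in $K$ and $N$ themselves.

The class $\#\mathrm P_1$ consists of the functions $f(u)$ that count the accepting paths of a nondeterministic polynomial-time Turing machine on the input $1^u$ [14]. One problem *reduces* to another if it can be solved in polynomial time with an oracle for the other. A problem is *$\#\mathrm P_1$-complete* if every function in $\#\mathrm P_1$ reduces to it and it reduces to one such function.

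If a complete problem can be solved in polynomial time, then every unary language in NP is in P. By [21], this implies $\mathrm E=\mathrm{NE}$, meaning that deterministic and nondeterministic time $2^{O(n)}$ coincide. By padding, it also implies $\mathrm{EXP}=\mathrm{NEXP}$.

## III. Performance Analysis

For classic RLNC, $\mathrm R_{K,n}(1/q)=\prod_{i=0}^{K-1}(1-q^{i-n})$. We consider the following question: *can $\mathrm R_{K,n}(p)$ be computed exactly, in polynomial time, for general $p$?*

By (3), its values at $Kn+1$ distinct points determine $B_{K,n}$ by interpolation. We therefore study $B_{K,K+d}$, where the overhead $d\ge0$ is fixed.

### A. A Congruence for Full-Rank Matrices

In this subsection, $\ell$ is an odd prime that does not divide $q(q-1)$.

**Definition 1.** Let $L$ be a power of $\ell$. A vector $c\in\mathbb F_q^{\mathbb Z_L}$ is *regular* if

$$\hat c(\omega)=\sum_{j\in\mathbb Z_L}c(j)\,\omega^j\neq0$$

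for every $L$-th root of unity $\omega\ne1$ in the algebraic closure of $\mathbb F_q$. Let $U_L(y)$ be the sum of $y^{\operatorname{wt}(c)}$ over the cyclic-shift classes of regular vectors whose entries sum to $1$. Define $V_L(y)$ in the same way with sum $0$. In particular, $U_1(y)=y$ and $V_1(y)=1$.

**Lemma 1.** Let $L_1,\dots,L_\nu$ be powers of $\ell$, at most one of which equals $1$. Let $K=\sum_iL_i$, and suppose that $\nu+d<\ell$. Then, modulo $\ell$,

$$
B_{K,K+d}(x)\equiv\sum_{[A\;Z]}\ \prod_{i=1}^{\nu}W_i(x^{L_i})\;x^{L_i\left(\operatorname{wt}(z_i)+\sum_{j\ne i}L_j\,\mathbb I(A_{ij}\neq0)\right)}.\tag{4}
$$

The sum is over $A\in\mathbb F_q^{\nu\times\nu}$ and $Z\in\mathbb F_q^{\nu\times d}$ such that $[A\;Z]$ has rank $\nu$. Here $z_i$ is row $i$ of $Z$, and $W_i$ is $U_{L_i}$ if $A_{ii}\ne0$ and $V_{L_i}$ otherwise.

*Proof:* See the Appendix.

**Example 1.** The 28 unordered bases of $\mathbb F_2^3$ give

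$$B_{3,3}(x)=x^3+6x^4+12x^5+6x^6+3x^7.$$

For $\ell=L=3$, the regular vectors with sum $1$ are the shifts of $(1,0,0)$, so $U_3(y)=y$. As (4) requires, $B_{3,3}(x)\equiv x^3\pmod 3$.

**Remark 1.** Under (1), all positions of a matrix are alike. In (4), an off-diagonal position $(i,j)$ contributes $L_iL_j$ to the exponent, so positions can be told apart. If the $L_i$ are bounded powers of $\ell$ and $\ell$ is polynomial in $\nu$, then $K$ is also polynomial in $\nu$.

To use (4), we must remove the factors $U_L$ and $V_L$. The next lemma allows this without a formula for either. The *order* of a polynomial is the least exponent with a non-zero coefficient.

**Lemma 2.** Let $L\ge\ell^2$ be a power of $\ell$, and let $\ell>d+2$.

1. Modulo $\ell$, the polynomial $U_L$ has order $1$ and $V_L$ has order $L/\ell+1$.
2. Their residues can be computed, in time polynomial in $L$, from the residues of $q$, $B_{L,L+d}$ and $B_{L+1,L+1+d}$.

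*Proof:* See the Appendix.

### B. Hardness of the Exact Performance Model

We pass through two intermediate problems.

**Definition 2.** In the problem $\mathrm{BLOCK}_t$, the rows of a matrix are split into $t$ consecutive groups, possibly empty, and so are the columns. The input consists of the group sizes, a weight for each of the $t^2$ blocks, and an integer $r$. The output is the number of matrices over $\mathbb F_q$ with these block weights and rank $r$.

**Lemma 3.** For every fixed $t$ and $d$, $\mathrm{BLOCK}_t$ reduces to computing $B_{K,K+d}(x)$ from $K$.

**Definition 3.** A *matrix system* is a fixed finite set of equations, built from unknowns $X_1,\dots,X_s$ and the identity $I$ by addition, subtraction and multiplication. Its *counting problem* has input $m,w_1,\dots,w_s$. The output is the number of solutions in $\mathbb F_q^{m\times m}$ with $\operatorname{wt}(X_i)=w_i$ for all $i$.

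**Lemma 4.** The counting problem of each matrix system reduces to $\mathrm{BLOCK}_t$ for some $t$.

**Lemma 5.** Each function in $\#\mathrm P_1$ reduces to the counting problem of some matrix system.

*Proof of Lemmas 3–5:* See the Appendix.

These lemmas give the main result.

**Theorem 1.** Fix a prime power $q$, an integer $d\ge0$, and an interval $\mathcal I\subset(0,1)$ of positive length. Each of the following problems is $\#\mathrm P_1$-complete.

1. Given $K$ and $w$, count the $K\times(K+d)$ matrices over $\mathbb F_q$ of rank $K$ and weight $w$.
2. Given $K$ and a rational $p\in\mathcal I$, compute $\mathrm R_{K,K+d}(p)$ exactly.

*Proof:* See the Appendix.

**Remark 2.** For $q=2$ and $d=0$, the first problem asks how many $K\times K$ binary matrices with $w$ ones are invertible over $\mathbb F_2$.

## IV. Analytical Results

A transmitter usually sends a number of extra packets proportional to $K$, and some packets are erased. The problem remains hard in this setting.

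**Theorem 2.** Fix $q$ and $\mathcal I$ as in Theorem 1, and fix rationals $0\le\epsilon<1$ and $0\le c_1<c_2$. Computing $\mathrm R(\epsilon)$ exactly is $\#\mathrm P_1$-complete, even on inputs $(K,N,p)$ with $p\in\mathcal I$ and $c_1\le(N-K)/K\le c_2$.

*Proof:* See the Appendix.

For instance, Theorem 2 applies to $q=2$ or $2^4$, $\epsilon=0.1$ and $0.7\le p\le0.9$, as considered in [1], with an overhead between 20% and 30%.

**Remark 3.** Unless $\mathrm E=\mathrm{NE}$, no refinement of the recursion in [1] or of the formula in [8] is both exact and computable in polynomial time. Under the same assumption, no polynomial-time algorithm can build, from $K$ and $p$, a Markov chain with rational transition probabilities that is absorbed within $n$ steps with probability $\mathrm R_{K,n}(p)$. Matrix powering would then solve the second problem of Theorem 1.

The same reduction gives an unconditional obstruction. The total number of full-rank $K\times n$ matrices is a polynomial in $q$, and one might expect this to persist for each weight. Call a function of $q$ a *quasi-polynomial* if, for some modulus, it agrees with a polynomial on each residue class.

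**Theorem 3.** For every $d\ge0$ there are infinitely many $K$ such that some coefficient of $B_{K,K+d}(x)$ is not a quasi-polynomial in $q$, even when $q$ is restricted to primes.

*Proof:* See the Appendix.

**Remark 4.** These results concern exact values as $K$ grows. They do not limit the accuracy of approximations at practical precision. The reductions also query many values of $p$, so they leave open the complexity at a single fixed rational $p\ne1/q$.

## V. Conclusion

Over every fixed finite field, the exact reliability of sparse RLNC, as a function of the message length, overhead and sparsity, is $\#\mathrm P_1$-complete. The exact expression whose absence motivated [1] therefore has no polynomial-time form unless $\mathrm E=\mathrm{NE}$. The reason is that the total weight of a large full-rank matrix encodes, modulo primes, any fixed number of separate weight constraints, and these suffice to simulate computation.

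## Appendix

### Proof of Lemma 1

Split the $K+d$ coordinates into cycles of lengths $L_1,\dots,L_\nu$ and $d$ spare coordinates. The group $\Gamma=\mathbb Z_{L_1}\times\dots\times\mathbb Z_{L_\nu}$ rotates the cycles independently. It permutes the independent $K$-sets and preserves their weight. Since $\Gamma$ is an $\ell$-group, only the invariant sets contribute modulo $\ell$.

*Structure of an invariant set.* Extend scalars to the algebraic closure. Since $\ell\nmid q$, every representation of $\Gamma$ is a direct sum of characters. The ambient space contains the trivial character $\nu+d$ times and each non-trivial character of a single factor once. It contains no other character.

Let $\mathcal A$ be an invariant independent set, with orbits $O_1,\dots,O_r$. Let $\mathcal X_j$ be the group of characters that are trivial on the stabilizer of a vector of $O_j$. By independence, the span of $O_j$ is the permutation representation on $O_j$, which contains each character of $\mathcal X_j$ once. These spans form a direct sum.

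Counting trivial characters gives $r\le\nu+d<\ell$. Thus $\sum_j|O_j|$ and $\sum_iL_i$ both express $K$ as a sum of fewer than $\ell$ powers of $\ell$. By uniqueness of the base-$\ell$ expansion, $r=\nu$ and the orbit sizes are $L_1,\dots,L_\nu$ in some order.

A non-trivial $\mathcal X_j$ belongs to a single factor, since otherwise it would contain a character that is non-trivial on two factors. Two non-trivial groups $\mathcal X_j$ cannot belong to the same factor, since non-trivial subgroups of a cyclic $\ell$-group share a non-trivial element. Comparing sizes, we may number the orbits so that $\mathcal X_i$ is the full character group of the $i$-th factor.

Hence $O_i$ consists of the rotations of a vector $v_i$ that is constant on every cycle $j\ne i$. Call this constant $A_{ij}$. Let $c_i$ and $z_i$ be the restrictions of $v_i$ to cycle $i$ and to the spare coordinates, and put $A_{ii}=L_i^{-1}\sum_kc_i(k)$.

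*The independence condition.* Take any vectors $v_1,\dots,v_\nu$ of this form, and decompose the span of their rotations into characters. The non-trivial characters of the $i$-th factor contribute dimension at most $L_i-1$, with equality exactly when $c_i$ is regular. The trivial component is spanned by the averages of the $v_i$ over $\Gamma$. These averages are the rows of $[A\;Z]$, with column $j$ of $A$ repeated $L_j$ times. The span therefore has dimension $K$ if and only if every $c_i$ is regular and $[A\;Z]$ has rank $\nu$.

So an invariant independent set is specified uniquely by $[A\;Z]$ and, for each $i$, a shift class of regular vectors with sum $L_iA_{ii}$. By scaling, these classes are enumerated by $U_{L_i}$ for every non-zero sum. They are enumerated by $V_{L_i}$ for sum zero. Finally, $O_i$ has total weight $L_i\operatorname{wt}(v_i)$, which gives (4). ∎

### Proof of Lemma 2

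*Part 1.* The unit vectors form the only class of weight $1$ and sum $1$, and they are regular. So $U_L$ has order $1$.

Since $\ell$ is odd, the $\ell$-adic valuation of $(1+\ell)^k-1$ exceeds that of $k$ by one. Hence $1+\ell$ has order $L/\ell$ modulo $L$, and its powers are all the residues congruent to $1$ modulo $\ell$. The substitution $j\mapsto(1+\ell)j$ permutes the classes counted by $V_L$ and preserves weight. Modulo $\ell$, only the fixed classes contribute.

If the class of $c$ is fixed, then $c((1+\ell)j+h)=c(j)$ for some $h$ and all $j$. The $k$-th iterate of this affine map sends $0$ to $h((1+\ell)^k-1)/\ell$. If $\ell\nmid h$, the map is therefore a single $L$-cycle, so $c$ is constant and not regular. Thus $\ell\mid h$, and the map fixes $-h/\ell$.

After a shift we have $c((1+\ell)j)=c(j)$. So $c$ is constant on each non-zero residue class modulo $\ell$. Regularity now imposes two conditions.

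- The vector $c$ does not vanish on the whole zero class. Otherwise it has period $\ell$, and $\hat c(\omega)=0$ for $\omega$ of order $\ell^2$.
- The vector $c$ is non-zero on some other class. Otherwise $\hat c(\omega)=\sum_jc(j)=0$ for $\omega$ of order $\ell$.

Hence $\operatorname{wt}(c)\ge L/\ell+1$. In the case of equality, up to a shift, $c$ equals some $\gamma\ne0$ at $0$, equals $-\gamma(L/\ell)^{-1}$ on one class $r\not\equiv0$, and vanishes elsewhere.

Each such vector is fixed by the substitution. It is regular, because $\hat c(\omega)=\gamma(1-\omega^r)$ for $\omega$ of order $\ell$ and $\hat c(\omega)=\gamma$ for $\omega$ of higher order. Distinct pairs $(\gamma,r)$ give distinct shift classes. Their number, $(q-1)(\ell-1)$, is non-zero modulo $\ell$.

*Part 2.* Put $y=x^L$, $g=1+(q-1)y$ and $W=(q-1)U_L+V_L$. Lemma 1 with one cycle gives

$$B_{L,L+d}(x)\equiv W(y)\,g^d-V_L(y).\tag{5}$$

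Now take two cycles, of lengths $L$ and $1$. Since $d+1<L$, the exponents of a term in (4) are divisible by $L$ exactly when $A_{22}=0$ and $z_2=0$. The rank condition then says that $A_{21}\ne0$ and $(A_{12},z_1)\ne0$. So the part of $B_{L+1,L+1+d}$ with exponents divisible by $L$ is congruent to

$$(q-1)\,y\,(g^{d+1}-1)\,W(y).$$

Division in $\mathbb F_\ell[y]$ yields $W$. Then (5) yields $V_L$, and hence $U_L$. ∎

### Proof of Lemma 3

*Step 1: separating the weights.* Split $\{1,\dots,\nu\}$, with $\nu\ge2$, into a fixed number $s$ of groups of sizes $\nu_1,\dots,\nu_s$. Write $A^{ab}$ for the corresponding blocks of a $\nu\times\nu$ matrix $A$. We first count the invertible $A$ that have $A^{aa}=0$ for all $a$ and prescribed values of

$$w_{ab}=\operatorname{wt}(A^{ab})+\operatorname{wt}(A^{ba}),\qquad b<a.$$

Take a prime $\ell>(\nu+d+1)^2$ that does not divide $q(q-1)$. Put $\Lambda_0=1$ and $\Lambda_a=\ell^{3^a}$ for $a\ge1$. Apply Lemma 1 with $L_i=\Lambda_a$ for every $i$ in group $a$.

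For a term $[A\;Z]$ of (4), define the following for each group $a$:

- $k_a$ is the number of zero diagonal entries of $A^{aa}$;
- $w_{aa}$ is the number of non-zero off-diagonal entries of $A^{aa}$;
- $\zeta_a$ is the total weight of the rows of $Z$ in group $a$.

The term then equals $\prod_a\Phi_a(x^{\Lambda_a})$, where

$$
\Phi_a(y)=U_{\Lambda_a}(y)^{\nu_a-k_a}\,V_{\Lambda_a}(y)^{k_a}\,y^{r_a+w_{aa}\Lambda_a},\qquad r_a=\zeta_a+\sum_{1\le b<a}w_{ab}\Lambda_b.
$$

We have

$$\deg\Phi_a\le\bigl(\nu+\nu(\nu+d)\bigr)\Lambda_a<\ell\Lambda_a\le\Lambda_{a+1}/\Lambda_a.$$

So each exponent of $x$ determines the exponent taken from each $\Phi_a$. One oracle call therefore gives the polynomial

$$\sum_{[A\;Z]}\ \prod_{a=1}^s\Phi_a(y_a)\in\mathbb F_\ell[y_1,\dots,y_s]\tag{6}$$

in independent variables.

*Step 2: removing the diagonal factors.* Put $\lambda_a=\Lambda_a/\ell$. By Lemma 2, we can compute modulo $\ell$ the polynomials

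$$\Theta_{a,k,r}(y)=U_{\Lambda_a}^{\nu_a-k}\,V_{\Lambda_a}^{k}\,y^r,\qquad 0\le k\le\nu_a,\quad0\le r<\lambda_a,$$

and $\Theta_{a,k,r}$ has order $\nu_a+k\lambda_a+r$. These orders are distinct and consecutive. Hence the $\Theta_{a,k,r}$ form a basis of

$$\mathcal Q_a=y^{\nu_a}\mathbb F_\ell[y]\big/\,y^{\nu_a+(\nu_a+1)\lambda_a}\mathbb F_\ell[y].$$

If $w_{aa}\ge1$, then $\Phi_a$ has order at least $\nu_a+\ell\lambda_a$, so it vanishes in $\mathcal Q_a$.

Suppose instead that $w_{aa}=0$. The numbers $\zeta_a$ and $w_{ab}$ are less than $\ell$, so they are base-$\ell$ digits of $r_a$, and $r_a<\ell\Lambda_{a-1}\le\lambda_a$. Thus $\Phi_a=\Theta_{a,k_a,r_a}$.

Expand the image of (6) in the product basis of $\mathcal Q_1\otimes\dots\otimes\mathcal Q_s$. Consider the coordinate with $k_a=\nu_a$ and $r_a=\sum_{1\le b<a}w_{ab}\Lambda_b$ for all $a$. It counts the terms with $Z=0$, zero diagonal blocks and the prescribed $w_{ab}$. This is the required count modulo $\ell$.

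The count is at most $q^{\nu^2}$. We recover it by the Chinese remainder theorem from the first $\nu^2$ primes above $\max\{q,(\nu+d+1)^2\}$. By Chebyshev's estimates, these primes are polynomially bounded in $\nu$. Since $s$ is fixed, so are all the oracle queries, degrees and dimensions above.

*Step 3: invertible matrices with arbitrary block weights.* Fix a partition of a square matrix into $t\times t$ blocks. Let

$$T(\mathbf u)=\sum_{C\text{ invertible}}\ \prod_{a,b}u_{ab}^{\operatorname{wt}(C^{ab})}.$$

Apply Steps 1 and 2 with $s=2t$, using the $t$ row groups followed by the $t$ column groups. Prescribe $w_{ab}=0$ whenever $a$ and $b$ lie in the same half. The matrices counted are

$$\begin{pmatrix}0&C\\ D^{\mathsf T}&0\end{pmatrix}$$

with $C$ and $D$ invertible, so their enumerator is $T(\mathbf u)^2$.

The polynomial $T$ has non-negative coefficients and a fixed number of variables. Substitute widely spaced powers of a single variable. The coefficients of $T$ are then recovered from $T^2$ one at a time, starting with the lowest.

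*Step 4: arbitrary rank.* Let $C$ be a $k\times k'$ matrix of rank $\rho$, and let $0\le r\le\min\{k,k'\}$. Append $k-r$ columns and then $k'-r$ rows, to obtain a square matrix of size $h=k+k'-r$. The number of invertible completions is

$$
\kappa(r,\rho)=q^{\rho(k-r)}\prod_{i=0}^{k-\rho-1}(q^{k-r}-q^i)\prod_{i=k}^{h-1}(q^h-q^i).
$$

Indeed, the new columns must span $\mathbb F_q^k$ modulo the columns of $C$, and the new rows must complete a basis.

Let $b_\rho$ be the number of matrices $C$ with rank $\rho$ and the prescribed block weights. Apply Step 3 with one more row group and one more column group, and sum over the weights of the new blocks. This gives $\sum_\rho\kappa(r,\rho)\,b_\rho$ for each $r$. Since $\kappa(r,\rho)=0$ for $\rho<r$ and $\kappa(r,r)\neq0$, this triangular system determines every $b_\rho$. ∎

### Proof of Lemma 4

The number of blocks is always bounded, so there are only polynomially many choices of block weights. We may therefore leave a weight unspecified by summing over it.

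*Step 1: monomial blocks.* A square matrix is *monomial* if each row and each column has exactly one non-zero entry. The $m\times m$ monomial matrices form a group of order $\mu=m!(q-1)^m$, and multiplication by them preserves weight.

We may require chosen $m\times m$ blocks to be monomial. Such a block is monomial exactly when it has weight $m$, no zero row and no zero column. Apply inclusion–exclusion to the events that a given row or column vanishes within a chosen block.

A set of these events labels each row and each column by the blocks in which it must vanish. This splits each group into a bounded number of smaller groups. The resulting count is a sum of block counts for the finer partition, and it depends only on the sizes of the smaller groups. Collecting equal terms with multinomial coefficients leaves polynomially many terms.

*Step 2: products.* Consider matrices

$$\begin{pmatrix}P&G\\F&H\end{pmatrix}$$

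made of $m\times m$ blocks, where $P$ is block diagonal with three monomial blocks. Such a matrix has rank $3m$ if and only if $H=FP^{-1}G$. Replace $G$ by $P^{-1}G$ and divide the count by $\mu^3$. In this way we can count pairs $(F,G)$ in which chosen blocks have given weights, chosen blocks are monomial, and chosen blocks of $FG$ vanish.

Call the block rows of $F$ *lines* and the block columns of $G$ *points*. Each is a triple of matrices. A line *passes through* a point if their product is zero.

*Step 3: encoding the system.* Introduce unknowns for all intermediate values, which are uniquely determined. We may then assume that $X_1=I$ and that every other equation has the form $X_k=X_iX_j$ or $X_i=X_j+X_k$.

Suppose for now that blocks can be required to equal $I$, and write $*$ for an unconstrained block. For each $i$, take three points

$$\alpha_i=(X_i,I,0),\qquad\beta_i=(0,X_i',I),\qquad\gamma_i=(X_i'',0,I),$$

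with $X_1=X_1'=I$.

A line $(I,*,*)$ through $\alpha_i$ and $\beta_j$ must equal $(I,-X_i,X_iX_j')$. It passes through $\gamma_k$ exactly when $X_k''=-X_iX_j'$. Require such a line for the index triples $(i,1,i)$ and $(1,i,i)$, for every $i$. This forces $X_i'=X_i$ and $X_i''=-X_i$. A line for the triple $(i,j,k)$ then expresses $X_k=X_iX_j$.

For an equation $X_i=X_j+X_k$, add a point $\delta=(*,*,I)$ and three lines.

- A line $(0,I,*)$ through $\beta_j$ and $\delta$ forces the second block of $\delta$ to be $X_j$.
- A line $(I,0,*)$ through $\gamma_k$ and $\delta$ forces the first block of $\delta$ to be $-X_k$.
- A line $(I,*,*)$ through $\alpha_1$, $\gamma_i$ and $\delta$ must equal $(I,-I,X_i)$. It exists exactly when $X_i=X_j+X_k$.

All unconstrained blocks are uniquely determined. So these configurations correspond bijectively to the solutions of the system. The weight of $X_i$ is prescribed through the first block of $\alpha_i$.

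*Step 4: identity blocks.* Replace each requirement that a block equal $I$ by the requirement that it be monomial. The following operations with monomial matrices preserve all the resulting constraints:

- multiplying one line on the left;
- multiplying one point on the right;
- for $e=1$ or $2$, multiplying block $e$ of every point on the left by $g_e$, and block $e$ of every line on the right by $g_e^{-1}$.

These operations define an action of a group of order $\mu^{v+2}$, where $v$ is the total number of points and lines.

For each configuration, exactly one group element turns all the designated blocks into $I$. Indeed, the two designated blocks of $\beta_1$ determine its multiplier and $g_2$. Those of $\alpha_1$ then determine its multiplier and $g_1$. Every other point or line has exactly one designated block, which determines its multiplier.

Dividing the count from Step 2 by $\mu^{v+2}$ therefore gives the required number of solutions. ∎

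### Proof of Lemma 5

*Step 1: tilings.* Let $f(u)$ count the accepting paths of a polynomial-time machine on the input $1^u$. Without changing $f$, we may assume that the machine has one tape, that distinct transitions give distinct configurations, that it accepts at the leftmost cell, and that a halted configuration repeats. Choose a polynomial $m=m(u)$ that exceeds $u$ and the running time by at least four.

Write the first $m-1$ configurations of an accepting path, padded to length $m-1$, as the rows of a table. Mark the $u$ input symbols in the first row. Add a frame row and a frame column, using one new symbol for each and a third where they cross. Regard the result as an array on $\mathbb Z_m^2$.

The translates of these tables are exactly the arrays with the following two properties.

- The three frame symbols occur $m-1$, $m-1$ and $1$ times, and the marked symbol occurs $u$ times.
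- Every $2\times3$ window belongs to a fixed list.

The list requires the frame row and column to continue from their crossing. It requires the row after the frame to consist of the initial state, marked symbols and blanks, in that order, and it forbids marks elsewhere. It requires the row before the frame to begin with the accepting state. Between consecutive configurations it imposes the usual Cook–Levin rules [19, Sec. 7.4]. There are thus $m^2f(u)$ such arrays.

Replace each symbol by the window of which it is the top-left corner. The arrays then correspond bijectively to tilings of $\mathbb Z_m^2$ by a fixed finite set $\mathcal T$. The tilings are subject to conditions on the numbers of tiles of each kind, and to fixed lists of forbidden horizontal and vertical pairs.

*Step 2: a cyclic shift.* Consider the equations

$$SS'=I,\qquad SJ=J,\qquad E^2=E,\qquad\bigl(I-S(I-E)\bigr)Y=I,$$

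with $\operatorname{wt}(S)=m$, $\operatorname{wt}(J)=m^2$ and $\operatorname{wt}(E)=1$.

The first equation makes $S$ monomial. By the second, $S$ fixes a vector with no zero entry, so the entries along each cycle of $S$ have product $1$. By the third, $E$ is the projection onto one coordinate.

On the cycle containing that coordinate, $S(I-E)$ is nilpotent. On any other cycle it has a non-zero fixed vector. So the last equation is solvable exactly when $S$ has a single cycle.

There are $m!(q-1)^{m-1}$ choices of $(S,E)$, and then $(q-1)^m$ choices of $J$. The matrices $S'$ and $Y$ are determined. Label the coordinates by $\mathbb Z_m$, starting from the one selected by $E$, so that $S$ sends coordinate $i$ to coordinate $i+1$.

*Step 3: the tiles.* Add unknowns $T_\tau$ for $\tau\in\mathcal T$, with

$$\sum_\tau T_\tau=J,\qquad\sum_\tau\operatorname{wt}(T_\tau)=m^2.$$

These conditions say that the supports of the $T_\tau$ partition $\mathbb Z_m^2$, and that each $T_\tau$ agrees with $J$ on its support.

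Two matrices have disjoint supports exactly when the weight of their sum is the sum of their weights. So $\tau$ never lies directly above $\tau'$ if and only if

$$\operatorname{wt}(ST_\tau+T_{\tau'})=\operatorname{wt}(T_\tau)+\operatorname{wt}(T_{\tau'}).$$

The same condition on $T_\tau+T_{\tau'}S$ says that $\tau$ never lies directly to the left of $\tau'$.

Introduce an unknown for each of these sums. All the tiling conditions are now conditions on the weights of a fixed number of unknowns. Summing the solution counts over the polynomially many admissible weight vectors gives

$$m!\,(q-1)^{2m-1}\,m^2f(u),$$

from which we obtain $f(u)$. ∎

### Proof of Theorem 1

Encode the pair $(K,w)$ as one unary integer. The first problem is then in $\#\mathrm P_1$, since a machine can guess the matrix and check its rank and weight. Its answers, divided by $K!$, are the coefficients of $B_{K,K+d}$. By Lemmas 5, 4 and 3, every function in $\#\mathrm P_1$ reduces to it.

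By (3), the second problem reduces to the first. Conversely, $\mathcal I$ contains $K(K+d)+1$ distinct rationals with denominator $O(K^2)$. The values of $\mathrm R_{K,K+d}$ at these points determine $B_{K,K+d}$ by interpolation. ∎

### Proof of Theorem 2

By (2) and (3), the problem reduces to counting full-rank matrices by size and weight, which is in $\#\mathrm P_1$. For hardness, we recover $B_{K,K}$ by extrapolating in $K$ and $N-K$.

Treat erased packets as zero columns of a $K\times N$ matrix. Put $\theta=(1-\epsilon)p^K$, and let $x$ be as in (3). A column is zero with probability $\epsilon+\theta$. It equals a given non-zero vector $v$ with probability $\theta x^{\operatorname{wt}(v)}$.

Consider the bipartite support graph of a matrix of rank $K$ and weight $K+j$. It has no isolated rows. Delete the isolated columns and the components that are single edges.

A remaining component with $a'$ rows and $b'$ columns has $a'\le b'$ and $b'\ge2$. Its number of edges exceeds $a'$ by at least $b'-1\ge b'/2$. So the remaining submatrix has size $a\times b$ with $a\le b\le2j$. Let $h_{a,b,j}$ be the number of possible submatrices, which does not depend on $K$ or $N$.

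Write $(N)_K$ for the falling factorial. Each such submatrix arises from

$$
\binom Ka\binom Nb(N-b)_{K-a}\,(q-1)^{K-a}=(N)_K\,(q-1)^{K-a}\binom Ka\frac{(N-K)_{b-a}}{b!}
$$

matrices, each of which has $K+b-a$ non-zero columns. Therefore

$$
\frac{\mathrm R(\epsilon)}{(N)_K\,\bigl((q-1)x\theta\bigr)^K(\epsilon+\theta)^{N-K}}
=\sum_{j\ge0}x^j\sum_{a\le b\le2j}\frac{h_{a,b,j}}{b!\,(q-1)^a}\binom Ka(N-K)_{b-a}\,\xi^{\,b-a},\tag{7}
$$

where

$$\xi=\frac{\theta}{\epsilon+\theta}=\frac{1-\epsilon}{1+\epsilon\bigl[(1+(q-1)x)^K-1\bigr]}.$$

The coefficient of $x^i$ in any power of $\xi$ is a polynomial in $K$ of degree at most $i$. So the coefficient of $x^j$ in (7) is a polynomial in $K$ and $N-K$, of degree at most $2j$ in each.

The region $c_1K\le N-K\le c_2K$ contains a $(2j+1)\times(2j+1)$ grid of integer pairs $(K,N-K)$ of size $O(j+1)$. At each grid point, $\mathrm R(\epsilon)$ is a polynomial in $p$ of degree at most $KN$. We recover it by oracle calls with $p\in\mathcal I$, and compute the coefficient of $x^j$ in (7). Interpolation on the grid then gives this coefficient for all $N\ge K$.

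At $N=K$, the left side of (7) equals $B_{K,K}(x)/((q-1)x)^K$. Taking $j=0,\dots,K^2-K$ gives $B_{K,K}$, and Theorem 1 applies. ∎

### Proof of Theorem 3

Apply Lemmas 4 and 3 to the system $X^3=I+I$ with $m=1$. This computes the number $n(q)$ of cube roots of $2$ in $\mathbb F_q$. The reduction uses finitely many block counts, with shapes that do not depend on $q$. Let $\nu_0$ bound all the sizes $\nu$ that occur.

Fix any prime $\ell>(\nu_0+d+1)^2$, and let $q$ be a primitive root modulo $\ell$. Then $q$ and all the numbers $q^i-1$ with $1\le i\le\nu_0$ are units modulo $\ell$. We check that the whole reduction can be carried out modulo this one prime.

- Steps 1 and 2 of Lemma 3 use only the residues of $q$ and of $B_{K,K+d}$, for $K$ in a finite set $\mathcal K$. This set does not depend on $q$, and its elements are at least $\ell^3$.
- In Step 3, the residue of $T^2$ determines that of $T$ up to sign. The sign is fixed by $T(1,\dots,1)$, which is the order of a general linear group and is a unit modulo $\ell$.
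- The remaining divisions are by $\kappa(r,r)$ and by powers of $\mu=q-1$, which are units.

Hence $n(q)\bmod\ell$ is determined by the residues of $q$ and of $B_{K,K+d}$ for $K\in\mathcal K$.

Suppose that all the coefficients of these polynomials are quasi-polynomials on the primes. On a residue class containing infinitely many primes, the polynomials involved have rational coefficients, so their values modulo $\ell$ are periodic. Choose a common period $Q$ divisible by $3\ell$. Choose a class $a$ coprime to $Q$ such that $a\equiv1\pmod3$ and $a$ is a primitive root modulo $\ell$. Then $n(q)\bmod\ell$ is constant on the primes $q\equiv a\pmod Q$.

On the other hand, $\sqrt[3]2$ lies in no abelian extension of $\mathbb Q$. So it generates a cyclic cubic extension of the $Q$-th cyclotomic field. The cyclotomic automorphism given by $a$ has three extensions to this larger field. One fixes all three cube roots of $2$, and the other two fix none. By Chebotarev's density theorem, the class $a$ contains primes with $n(q)=3$ and primes with $n(q)=0$. Since $\ell>3$, this is a contradiction.

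Thus some $K\ge\ell^3$ has the stated property, and $\ell$ can be arbitrarily large. ∎
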